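# Smooth Sensitivity Curves in Place of Smooth Nuisance Functions: Minimax Set Inference in a Density-Weighted Control Function Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference in semiparametric partially identified models usually requires a nuisance estimator that converges faster than $n^{-1/4}$. It also requires some regularity of the sensitivity curve, which maps the unidentified parameter $\tau$ to the parameter of interest. This paper gives a model in which the second condition can replace the first, and determines how much regularity is needed.

The model is a density-weighted partially linear regression with $d$ control variables $S-\tau Z$ and $p$ instruments $Z$. The outcome, regressors and instruments are bounded, $(S,Z)$ has a bounded density, and a rank condition holds. The curve is Hölder of order $\kappa$ on a full-dimensional cube of matrices $\tau$. No density or regression function is assumed to be continuous.

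Up to logarithms, the minimax Hausdorff risk for the image of the cube is $n^{-1/2}+n^{-2/\rho}$, where $\rho=1+d/\kappa+\max\{1,d/p\}$. For $p\ge d$ we obtain the exact logarithms, and the root-$n$ rate is attainable if and only if $\kappa>d/2$. When $\rho<4$, our estimator has a Gaussian process limit and a multiplier bootstrap is consistent. The estimator pools information across values of $\tau$. For $d=1$ and every $\kappa$, an estimator that sees $(S,Z)$ only through the control variable at a single $\tau$ has worst-case error at least of order $(\log n)^{-2}$.

*Keywords:* Partial identification; Sensitivity analysis; Control functions; Pairwise differences; Minimax lower bounds.

*JEL classification:* C13, C14

## 1 Introduction

In many partially identified models, the parameter of interest is determined once an unidentified parameter $\tau$ is fixed. The identified set is then the image of a *sensitivity curve* $\tau\mapsto\theta_0(\tau)$. We use this name whatever the dimension of $\tau$.

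Escanciano and Zhu (2012) (EZ hereafter) develop inference for such models when they also contain an unknown function $h_0$. Their Assumption A2 requires an estimator of $h_0$ with error $o_P(n^{-1/4})$ uniformly in $\tau$, together with stochastic equicontinuity. Their Corollary 3.2, which gives a root-$n$ rate for the identified set, also requires $\theta_0(\cdot)$ to be Lipschitz. We ask how far the conditions on $h_0$ can be weakened once a condition on the curve is granted.

We study a version of the control function model in Example 2 of EZ. We observe $n$ independent copies of $W=(Y,X,S,Z)\in\mathbb R\times\mathbb R^k\times\mathbb R^d\times\mathbb R^p$. For a $d\times p$ matrix $\tau$, the control variable is $V_\tau:=S-\tau Z$, with density $f_\tau$. The moment restriction is

$$E\big[f_\tau(V_\tau)\,X\,\{Y-X'\theta-h_0(V_\tau,\theta,\tau)\}\big]=0,\qquad h_0(v,\theta,\tau):=E[Y-X'\theta\mid V_\tau=v].\tag{1}$$

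We assume that $(Y,X,Z)$ and the density of $(S,Z)$ are bounded, that a rank condition holds, and that the solution $\theta_0(\cdot)$ is Hölder of order $\kappa$ on a cube of values of $\tau$. Under these assumptions $h_0$ cannot be estimated uniformly consistently. We prove three results.

First, the conditions on $h_0$ can be deleted if

$$\frac d\kappa+\max\Big\{1,\frac dp\Big\}<3.\tag{2}$$

The curve is then root-$n$ estimable in the sup-norm, with a Gaussian process limit and a consistent multiplier bootstrap. For a scalar control variable, (2) says that $\kappa>1/2$. A Lipschitz curve is therefore more than enough.

Second, if the left side of (2) exceeds 3, no estimator of the identified set attains the root-$n$ rate uniformly over the model. We find the minimax exponent in all cases, and the exact order of the minimax risk when $p\ge d$.

Third, for $d=1$, any estimator computed from the sample of $(Y,X,V_\tau)$ at a single $\tau$ has worst-case error at least of order $(\log n)^{-2}$, however smooth the curve is. Thus the usual practice of conducting a sensitivity analysis one value at a time can turn a root-$n$ problem into a logarithmic one.

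The density weight in (1) is the one implicit in pairwise difference estimators; see Ahn and Powell (1993) and Aradillas-López, Honoré and Powell (2007). Cattaneo, Jansson and Nagasawa (2026) allow a very wide range of bandwidths for these estimators. Their primitive conditions for removing the bias require derivatives of the nuisance functions. Song (2014) exploits smoothness with respect to an index coefficient, but uses it to control the effect of estimating that coefficient.

Our paper also belongs to the literature on minimal conditions for root-$n$ estimation. For quadratic functionals and expected conditional covariances, the threshold is $d/4$ derivatives of the nuisance functions (Bickel and Ritov, 1988; Robins et al., 2008, 2009). Without smoothness, the root-$n$ rate is unattainable (Ritov and Bickel, 1990). Hu and Simchi-Levi (2026) give sharp bounds for partially linear models in terms of the errors of nuisance learners. All these results concern a fixed conditioning variable. For $p\ge d$, we recover the $d/4$ threshold as a special case, in a larger model where the nuisance functions need have no derivatives.

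Our method has precedents. Integrating over directions to turn a coincidence of projections into a singular pair kernel is the calculation in Kaufman (1968). Lavergne and Patilea (2012) average kernel statistics over directions for specification testing. For $d=p=1$, our statistics are weighted histograms of pairwise slopes, related to the density estimators of Frees (1994) and Giné and Mason (2007). Giné and Nickl (2008) control the bias of a quadratic functional through the smoothness of an autocorrelation. Our lower bounds use the random-sign method of Bickel and Ritov (1988). The additional ingredients here are an entropy bound for the influence functions that needs no smoothness, and two constructions of rough distributions with smooth sensitivity curves.

Section 2 states the model and gives examples. Section 3 develops inference, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the Appendix.

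## 2 Model and Motivational Examples

Let $\mathcal T\subset\mathbb R^{d\times p}$ be a product of $dp$ closed intervals of length one. Define

$$A(\tau):=E[f_\tau(V_\tau)\mathrm{Var}(X\mid V_\tau)],\qquad b(\tau):=E[f_\tau(V_\tau)\mathrm{Cov}(X,Y\mid V_\tau)].$$

Then (1) is solved by $\theta_0(\tau)=A(\tau)^{-1}b(\tau)$, and the identified set is $\Theta_0:=\theta_0(\mathcal T)$. Section 3.4 treats subsets of $\mathcal T$. The Hausdorff distance is denoted by $d_H$.

For $\kappa>0$, put $\ell:=\lceil\kappa\rceil-1$. The Hölder norm $\|\cdot\|_\kappa$ on $\mathcal T$ is the sum of the sup-norms of the derivatives of order at most $\ell$ and the $(\kappa-\ell)$-Hölder seminorms of those of order $\ell$. Thus $\kappa=1$ is the Lipschitz case.

**Assumption A1:** For positive constants $B,\underline a,L,\kappa$:

(i) $Y$ and the entries of $X$ lie in $[-1,1]$, $Z\in[0,1]^p$, and $(S,Z)$ has a Lebesgue density $f\le B$.

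(ii) The smallest eigenvalue of $A(\tau)$ is at least $\underline a$ for all $\tau\in\mathcal T$.

(iii) $\|\theta_0\|_\kappa\le L$.

Let $\mathcal P$ be the set of distributions satisfying Assumption A1. Positive constants $c,C$ may change between appearances. They depend only on $B,\underline a,L,\kappa,\mathcal T$ and the dimensions. All bounds are for sufficiently large $n$.

**Example 1 (Control Function with an Unidentified First Stage)** Suppose that

$$Y=X'\theta+h(S-\tau_0Z)+\varepsilon,\qquad E[\varepsilon\mid X,S,Z]=0.$$

Then $\theta=\theta_0(\tau_0)$. In Example 2 of EZ this structure arises on the selected sample, with $S=X$ and $d=1$. There $\tau_0$ is only known to lie in an estimable set $\mathcal T_0$ of quantile regression slopes. Our moment differs from theirs in its density weight and in using only $X$ as the instrument for the residual. Assumption A1 concerns a whole cube containing $\mathcal T_0$, much as the assumptions of EZ concern an enlargement of $\mathcal T_0$.

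**Example 2 (Arbitrary Nuisance Function)** Let $X$ be a symmetric random sign independent of $(Y,S,Z)$. Then $\theta_0\equiv0$, while $h_0(\cdot,0,\tau)$ at a given $\tau$ can be any measurable function bounded by one. Hence A1(iii) implies no regularity of $h_0$.

**Example 3 (Sobolev Nuisance Functions)** Put $g_R(s,z):=E[R\mid S=s,Z=z]f(s,z)$. Let $\mathcal R$ consist of $1$, $Y$ and the entries of $X$, $XY$ and $XX'$. Suppose that A1(i)–(ii) hold and that the Fourier transforms satisfy

$$\iint(1+|\xi|)^{\kappa}|\hat g_R(\xi,\zeta)|^2\,d\xi\,d\zeta<\infty,\qquad R\in\mathcal R.$$

This means $\kappa/2$ Sobolev derivatives in $s$. The Appendix shows that A1(iii) then holds for some $L$. The condition $\kappa>d/2$ therefore includes the classical condition of more than $d/4$ derivatives.

## 3 Inference

### 3.1 Estimation and Rate of Convergence

Write $\Delta S:=S_1-S_2$, and similarly for the other variables. At a fixed $\tau$, two observations almost surely have different control variables. Pairwise difference estimators therefore compare approximate matches, and this is why they need smoothness. However, a pair is matched *exactly* at every $\tau$ that solves $\tau\Delta Z=\Delta S$. We use the pair at those values and smooth over $\tau$.

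Define

$$\rho:=1+\frac d\kappa+\max\Big\{1,\frac dp\Big\},\qquad r_n:=\begin{cases}(n^{-2}\log n)^{1/\rho},&p>d,\\ (n^{-2}\log^2 n)^{1/\rho},&p\le d.\end{cases}$$

Condition (2) is $\rho<4$. Set $\delta:=1/\lceil r_n^{-1/\kappa}\rceil$ and $\epsilon:=r_n^{1/p}$.

Partition $\mathcal T$ into cubes $I$ with side $\delta$ and centers $t_I$. Let $\pi_I(t)$ list the monomials of degree at most $\ell$ in $(t-t_I)/\delta$, starting with the constant. Put $\Phi_I(t):=\pi_I(t)\otimes\mathrm{Id}_k$. For a bounded function $q$ and $z\ne0$, let

$$K_I[q](s,z):=\delta^{-dp}|z|^{-d}\int_{\{t\in I:\ tz=s\}}q(t)\,dt.$$

The integral is with respect to $d(p-1)$-dimensional Lebesgue measure on the affine subspace, or counting measure if $p=1$. Define the symmetric kernels

$$H_I^A:=\tfrac12\,1\{|\Delta Z|>\epsilon\}\,K_I[\pi_I\pi_I'](\Delta S,\Delta Z)\otimes\Delta X\Delta X',$$

$$H_I^b:=\tfrac12\,1\{|\Delta Z|>\epsilon\}\,K_I[\pi_I](\Delta S,\Delta Z)\otimes\Delta X\Delta Y.$$

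Let $U_n$ denote the average over all pairs of distinct observations. Using the Moore–Penrose inverse, put

$$\widehat\Gamma_I:=U_nH_I^A,\qquad \widehat c_I:=\widehat\Gamma_I^-\,U_nH_I^b.$$

For $\tau\in I$, let $\widehat\theta(\tau)$ be the projection of $\Phi_I(\tau)'\widehat c_I$ onto the centered ball of radius $L+1$. Finally, $\widehat\Theta_0:=\widehat\theta(\mathcal T)$.

When $d=p=1$ and $\kappa\le1$, this is a least squares regression of $\Delta Y$ on $\Delta X$ with weights $1\{|\Delta Z|>\epsilon\}/|\Delta Z|$. It uses the pairs whose slope $\Delta S/\Delta Z$ falls in the same bin as $\tau$.

**Theorem 3.1** *For every $P\in\mathcal P$,*

$$E\,d_H(\widehat\Theta_0,\Theta_0)\le E\sup_{\tau\in\mathcal T}|\widehat\theta(\tau)-\theta_0(\tau)|\le C(n^{-1/2}+r_n).$$

### 3.2 Weak Convergence

Let $e_\tau:=(X-E[X\mid V_\tau])\{Y-X'\theta_0(\tau)-h_0(V_\tau,\theta_0(\tau),\tau)\}$, and define

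$$\phi_\tau(W):=A(\tau)^{-1}f_\tau(V_\tau)\{e_\tau+E[e_\tau\mid V_\tau]\}.$$

This is the usual influence function of a pairwise difference estimator with smooth nuisance functions.

**Theorem 3.2** *Fix $P\in\mathcal P$ and let (2) hold. Then $\sqrt n(\widehat\theta-\theta_0)\rightsquigarrow\mathbb L$ in $\ell^\infty(\mathcal T)^k$, where $\mathbb L$ is a centered Gaussian process with continuous paths and covariance $E[\phi_{\tau_1}\phi_{\tau_2}']$.*

**Remark 3.1** No Donsker condition is imposed. Lemma A1 shows that A1(i) alone gives polynomial $L_2(P)$ covering numbers for the components of $\phi_\tau$. These components may be very irregular, but after a Fourier transform their distances are controlled by a fixed VC class.

### 3.3 Bootstrap Approximation

Let $u_1,\dots,u_n$ be independent symmetric signs, independent of the data. For $\tau\in I$, define

$$Z_n^*(\tau):=\sqrt n\,\Phi_I(\tau)'\widehat\Gamma_I^-\,U_n\big[(u_1+u_2)(H_I^b-H_I^A\widehat c_I)\big].$$

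This does not require estimates of the functions in $\phi_\tau$. Let $E^*$ denote expectation given the data. Let $BL_1$ be the set of functionals on $\ell^\infty(\mathcal T)^k$ that are bounded by one and 1-Lipschitz.

**Theorem 3.3** *Under the conditions of Theorem 3.2,*

$$\sup_{F\in BL_1}|E^*F(Z_n^*)-EF(\mathbb L)|=o_P(1).$$

### 3.4 Inference on the Identified Set

Suppose that further restrictions confine $\tau$ to a nonempty set $\mathcal T_0\subset\mathcal T$, estimated by $\widehat{\mathcal T}_0\subset\mathcal T$. Let $\widehat q_{1-\alpha}$ be the conditional $1-\alpha$ quantile of $\sup_{\mathcal T}|Z_n^*|$, and put

$$CR_n:=\bigcup_{\tau\in\widehat{\mathcal T}_0}\{\theta:|\theta-\widehat\theta(\tau)|\le\widehat q_{1-\alpha}/\sqrt n\}.$$

**Corollary 3.1** *Let the conditions of Theorem 3.2 hold.*

*(i) If $\kappa\ge1$ and $d_H(\widehat{\mathcal T}_0,\mathcal T_0)=O_P(n^{-1/2})$, then $d_H(\widehat\theta(\widehat{\mathcal T}_0),\theta_0(\mathcal T_0))=O_P(n^{-1/2})$.*

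*(ii) If $\mathbb L\not\equiv0$ and $\Pr(\mathcal T_0\subset\widehat{\mathcal T}_0)\to1$, then $\liminf_n\Pr(\theta_0(\mathcal T_0)\subset CR_n)\ge1-\alpha$.*

For model (1), these are the conclusions of Corollary 3.2 and Proposition 3.1 of EZ, obtained without estimating $h_0$.

## 4 Lower Bounds

In this section we assume that $B\ge1$ and $\underline a\le a_*$, where $a_*>0$ depends only on $\mathcal T$ and the dimensions. This ensures that $\mathcal P$ contains the baseline distributions used in the proofs.

### 4.1 Arbitrary Estimators

Let $\underline r_n:=r_n$ if $p\ge d$, and $\underline r_n:=\{n^{-2}(\log n)^{2-d/p}\}^{1/\rho}$ if $p<d$.

**Theorem 4.1** *(i) Every set estimator $\widetilde\Theta$ satisfies*

$$\sup_{P\in\mathcal P}E\,d_H(\widetilde\Theta,\Theta_0)\ge c\,(n^{-1/2}+\underline r_n).$$

*(ii) There is $P_0\in\mathcal P$ with $\Theta_0=\{0\}$ such that the following holds. If confidence sets $CS_n$ satisfy*

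$$\liminf_n\ \inf_{P\in\mathcal P}\ \inf_{\theta\in\Theta_0(P)}P(\theta\in CS_n)\ge1-\alpha,$$

*then $\liminf_nP_0(\sup_{\theta\in CS_n}|\theta|\ge c\,\underline r_n)\ge1-\alpha$.*

Part (ii) shows that the term $\underline r_n$ cannot be avoided by covering points instead of the whole set. Combining Theorems 3.1 and 4.1 gives the following.

**Corollary 4.1** *If $p\ge d$, the minimax Hausdorff risk over $\mathcal P$ is of exact order $n^{-1/2}+r_n$. It is $O(n^{-1/2})$ if and only if $\kappa>d/2$.*

*If $p<d$, the minimax risk is of order $n^{-1/2}$ when $\rho<4$, and of order $n^{-2/\rho}$ up to logarithms otherwise. In particular, if $d\ge3p$, no finite $\kappa$ gives the root-$n$ rate.*

For example, with one control variable and one instrument, the minimax risk is of order

$$n^{-1/2}+\Big(\frac{\log n}{n}\Big)^{2\kappa/(2\kappa+1)}.$$

### 4.2 Estimators That Use One Value of $\tau$

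**Theorem 4.2** *Let $d=1$, let $\kappa>0$ be arbitrary, and fix $\tau^*\in\mathcal T$. If $\widetilde\theta_n$ is any function of $\{(Y_i,X_i,S_i-\tau^*Z_i)\}_{i=1}^n$, then*

$$\liminf_n\ \sup_{P\in\mathcal P}P\Big(\inf_{\theta\in\Theta_0(P)}|\widetilde\theta_n-\theta|\ge\frac{c}{\log^2n}\Big)\ge\frac12.$$

The theorem covers kernel, series, cross-fitted and higher order influence function estimators computed from these data, with any tuning. The same bound holds for the Hausdorff error of any set that contains such an estimate. In contrast, for $\kappa>1/2$, Theorem 3.1 gives the root-$n$ rate on the same class.

## 5 Conclusions

In model (1), under Assumption A1, smoothness of the sensitivity curve can replace smoothness of the nuisance functions. Condition (2) describes how much is needed. For a scalar control variable, the gain is unavailable to methods that treat each $\tau$ separately.

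Several questions remain open. For $p<d$, our bounds differ by a power of $\log n$ when $\rho\ge4$. In particular, they do not decide whether the root-$n$ rate is attainable when $\rho=4$ and $d\ge2p$. The lower bounds use regressors that are not functions of $S$, so they do not cover the submodel $X=S$. Our tuning depends on $\kappa$. Finally, the density weight makes the moment quadratic in $P$, and the threshold for the unweighted moment may be different.

## 6 Appendix: Mathematical Proofs

We write $\mathbb G_n$ for the empirical process, $\langle q\rangle_I:=\delta^{-dp}\int_Iq(t)\,dt$, and $\hat g(\xi):=\int g(x)e^{-i\xi'x}dx$. We abbreviate van der Vaart and Wellner (1996) as VW.

For $R\in\mathcal R$, fix a Borel version of $g_R$ that is bounded by $B$ and vanishes for $z\notin[0,1]^p$. Note that $\iint g_R^2\le B$. Put

$$\Pi_tR(v):=\int g_R(v+tz,z)\,dz.$$

This is a version of $E[R\mid V_t=v]f_t(v)$, and it is bounded by $B$. A change of variables gives

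$$\widehat{\Pi_tR}(\xi)=\hat g_R(\xi,-t'\xi).\tag{3}$$

Moreover,

$$A(t)=\int\{\Pi_t1\,\Pi_t(XX')-\Pi_tX\,\Pi_tX'\}\,dv,\qquad b(t)=\int\{\Pi_t1\,\Pi_t(XY)-\Pi_tX\,\Pi_tY\}\,dv.\tag{4}$$

Define

$$\phi_t^b(W):=XY\,\Pi_t1(V_t)+\Pi_t(XY)(V_t)-X\,\Pi_tY(V_t)-\Pi_tX(V_t)\,Y.$$

Define $\phi_t^A$ in the same way, with $X'$ in place of $Y$. Then

$$E\phi_t^A=2A(t),\qquad E\phi_t^b=2b(t),\qquad \phi_t=A(t)^{-1}\{\phi_t^b-\phi_t^A\theta_0(t)\}.$$

In particular, $E\phi_t=0$.

**Verification of Example 3.** Let $\tilde g_R(\xi,z)$ be the Fourier transform in $s$ alone. By (3) and (4), the entries of $A$ and $b$ are linear combinations of integrals

$$\iiint\tilde g_{R_1}(\xi,z_1)\overline{\tilde g_{R_2}(\xi,z_2)}\,e^{i\xi't(z_1-z_2)}\,dz_1dz_2d\xi.$$

As a function of $t$, the exponential has Hölder norm at most $C(1+|\xi|)^\kappa$. The Cauchy–Schwarz inequality shows that $\|A\|_\kappa$ and $\|b\|_\kappa$ are finite. By A1(ii), so is $\|\theta_0\|_\kappa$. ■

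**Lemma A1:** *Under A1(i), the maps $t\mapsto\phi_t^A$ and $t\mapsto\phi_t^b$ are continuous in $L_2(P)$. The class $\mathcal F$ of their entries, for $t\in\mathcal T$, satisfies $N(x,\mathcal F,L_2(P))\le(C/x)^C$ for $0<x\le1$.*

**Proof:** Since $X$ and $Y$ are bounded, it suffices to treat $\{\Pi_tR(V_t):t\in\mathcal T\}$ for each $R\in\mathcal R$.

Let $\chi$ be smooth, compactly supported and equal to one on $[0,1]^p$. Then $g_R(s,z)=g_R(s,z)\chi(z)$. By (3) and the convolution formula, the Fourier transform of $s\mapsto\Pi_tR(s-tz)$ is

$$e^{-i\xi'tz}\hat g_R(\xi,-t'\xi)=(2\pi)^{-p}\int\hat g_R(\xi,\zeta)\,e^{i\zeta'z}\,\Omega_z(\zeta+t'\xi)\,d\zeta,$$

where $\Omega_z(y):=e^{-iy'z}\hat\chi(-y)$.

Uniformly in $z\in[0,1]^p$, we have $\int|\Omega_z|\le C$ and $|\partial_l\Omega_z(y)|\le C/(1+y_l^2)$. Changing one coordinate at a time gives

$$|\Omega_z(y)-\Omega_z(\bar y)|\le C\sum_l|\arctan y_l-\arctan\bar y_l|.$$

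Let $t_l$ be the $l$th column of $t$. Use $f\le B$, Plancherel's theorem in $s$, and the Cauchy–Schwarz inequality in $\zeta$ with weight $|\Omega_z(\zeta+t'\xi)-\Omega_z(\zeta+\bar t'\xi)|$. This yields

$$E|\Pi_tR(V_t)-\Pi_{\bar t}R(V_{\bar t})|^2\le C\sum_{l=1}^p\int\big|\arctan(\zeta_l+\xi't_l)-\arctan(\zeta_l+\xi'\bar t_l)\big|\,d\mu,\tag{5}$$

where $d\mu:=|\hat g_R|^2d\xi\,d\zeta$ has mass at most $(2\pi)^{d+p}B$.

Continuity follows from (5) by dominated convergence. For each $l$, the functions $\arctan(\zeta_l+\xi't_l)$ are a fixed bounded monotone transform of elements of a finite-dimensional vector space. They form a VC-subgraph class, so their $L_1(\mu)$ covering numbers are at most $(C/x)^C$ (VW, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7). Taking a product of these covers and using (5) proves the claim. ■

Let $\mathcal C$ be the closed convex hull of $\mathcal F\cup-\mathcal F$ in $L_2(P)$. Its elements are almost surely bounded by $4B$. It contains the entries of $\langle q(t)\phi_t^A\rangle_I$ and $\langle q(t)\phi_t^b\rangle_I$ whenever $|q|\le1$.

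**Lemma A2:** *Let $\mathcal F_n\subset C\mathcal C$ be nonrandom, with at most $n^C$ elements, each of $L_2(P)$ norm at most $x\le C$. Then*

$$E\max_{F\in\mathcal F_n}|\mathbb G_nF|+E\max_{F\in\mathcal F_n}|\mathbb G_n(uF)|\le C\,(x^c+n^{-1/2}\log^2n).$$

**Proof:** If a bounded class has $L_2(P)$ covering numbers at most $Cy^{-V}$, its closed convex hull has log covering numbers at most $Cy^{-2V/(V+2)}$ (VW, Theorem 2.6.9). Hence Lemma A1 gives $\log N(y,\mathcal C,L_2(P))\le Cy^{-2+2c}$ for some $c\in(0,1)$.

For $N$ functions bounded by $C$ and with $L_2(P)$ norms at most $y$, Bernstein's inequality gives

$$E\max|\mathbb G_nF|\le C\{y\sqrt{\log(1+N)}+n^{-1/2}\log(1+N)\};$$

see van der Vaart (1998, Lemma 19.33).

Chain from zero through nets of $\mathcal F_n$ with radii $y_j=2^{-j}x$, for $1\le j\le\lceil\log_2n\rceil$. The log number of links at level $j$ is at most $C\min\{y_j^{-2+2c},\log n\}$. That level therefore contributes at most $C(y_j^c+n^{-1/2}\log n)$. The final remainders number at most $n^C$ and have norm at most $x/n$, so they contribute at most $Cn^{-1/2}\log n$. Summing proves the first bound. Multiplication by $u$ preserves all the norms involved, which gives the second. ■

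Put $F_I^A:=\langle\Phi_I\phi_t^A\Phi_I'\rangle_I$ and $F_I^b:=\langle\Phi_I\phi_t^b\rangle_I$.

**Lemma A3:** *Let $H$ range over the entries of all $H_I^A$ and $H_I^b$. Let $F_H$ be the corresponding entry of $F_I^A$ or $F_I^b$. Under A1(i),*

$$E\max_H\big|U_nH-\tfrac12EF_H-n^{-1/2}\mathbb G_nF_H\big|\le Cr_n,$$

$$E\max_H\big|U_n[(u_1+u_2)H]-n^{-1/2}\mathbb G_n(uF_H)\big|\le Cr_n.$$

**Proof:** Decompose each row of $t$ into its components parallel and orthogonal to $z$. For bounded $g$, Fubini's theorem gives

$$\int g(s)K_I[q](s,z)\,ds=\langle g(tz)q(t)\rangle_I.$$

For $|q|\le1$ we also have

$$\int|K_I[q](s,z)|\,ds\le1,\qquad |K_I[q](s,z)|\le C(\delta|z|)^{-d}.\tag{6}$$

The first identity yields the exact matching formula

$$E\big[K_I[q](\Delta S,\Delta Z)R(W_2)\mid W_1\big]=\Big\langle q(t)\int g_R(S_1-t(Z_1-z),z)\,dz\Big\rangle_I=\langle q(t)\,\Pi_tR(V_{t,1})\rangle_I.$$

Expanding $\Delta X\Delta X'$ and $\Delta X\Delta Y$ shows that, without trimming, $2E[H\mid W_1]$ would equal $F_H(W_1)$. By (6), trimming changes this by at most $C\epsilon^p=Cr_n$.

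In Hoeffding's decomposition, it therefore remains to bound $U_n\bar H$, where

$$\bar H:=H-E[H\mid W_1]-E[H\mid W_2]+EH.$$

By (6) and $f\le B$,

$$E[|\bar H|\mid W_1]\le C,\qquad |\bar H|\le CM,\qquad E[\bar H^2\mid W_1]\le C\nu^2.$$

Here $M:=(\delta\epsilon)^{-d}$. Integrating $(\delta|z|)^{-d}$ over $\epsilon<|z|\le\sqrt p$ shows that we can take

$$\nu^2:=\begin{cases}\delta^{-d},&p>d,\\ \delta^{-d}\log n,&p=d,\\ \delta^{-d}\epsilon^{p-d},&p<d.\end{cases}$$

By the Schur test, the integral operator with kernel $\bar H$ has norm at most $C$ on $L_2(P)$.

We use the inequality of Giné, Latała and Zinn (2000); see also Giné and Nickl (2016, Theorem 3.4.8). For a symmetric degenerate kernel with these bounds on its sup-norm, conditional second moment and operator norm, it states that

$$|U_n\bar H|\le C\Big\{\frac{\nu\sqrt x}{n}+\frac xn+\nu\Big(\frac xn\Big)^{3/2}+M\Big(\frac xn\Big)^2\Big\}$$

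with probability at least $1-Ce^{-x}$. There are at most $n^C$ kernels, and $\nu^2\ge\log n$. A union bound and integration give

$$E\max_H|U_n\bar H|\le C\Big(\frac{\nu\sqrt{\log n}}n+\frac{M\log^2n}{n^2}\Big).$$

Since $\delta^{-d}\asymp r_n^{-d/\kappa}$, the first term is at most $Cr_n$ in all three cases. Since $M\asymp r_n^{-d/\kappa-d/p}$, the second is at most $Cr_n$ if $p\le d$. If $p>d$, it is at most $Cr_n^{2-d/p}\log n=o(r_n)$.

For the second assertion, treat $(W_i,u_i)$ as the observations. The kernel $(u_1+u_2)H$ has mean zero and first projection $u_1E[H\mid W_1]$. It obeys the same bounds, so the same argument applies. ■

**Proof of Theorem 3.1:** Put

$$\Gamma_I:=\tfrac12EF_I^A=\langle\Phi_IA\Phi_I'\rangle_I,\qquad \beta_I:=\tfrac12EF_I^b=\langle\Phi_IA\theta_0\rangle_I.$$

The matrix $\langle\pi_I\pi_I'\rangle_I$ is positive definite and does not depend on $I$ or $n$. By A1(ii), the eigenvalues of $\Gamma_I$ are at least some $c_0>0$.

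Taylor's theorem gives vectors $c_I$ with $|c_I|\le C$ and

$$\sup_I|\theta_0-\Phi_I'c_I|\le C\delta^\kappa\le Cr_n.$$

Hence $|\beta_I-\Gamma_Ic_I|\le Cr_n$. Define

$$\eta_n:=\max_I\{|\widehat\Gamma_I-\Gamma_I|+|U_nH_I^b-\beta_I|\}.$$

Lemmas A2 and A3 give $E\eta_n\le C(n^{-1/2}+r_n)$. If $\eta_n\le c_0/2$, then

$$\widehat c_I-c_I=\widehat\Gamma_I^{-1}\,U_n(H_I^b-H_I^Ac_I),\tag{7}$$

so $\sup|\widehat\theta-\theta_0|\le C(\eta_n+r_n)$. Otherwise, $\sup|\widehat\theta-\theta_0|\le2L+1\le C\eta_n$. Taking expectations proves the sup-norm bound. The Hausdorff distance between two images is at most the sup-distance between the maps. ■

**Proof of Theorem 3.2:** Under (2), $r_n=o(n^{-1/2})$. With probability tending to one, the projection in the definition of $\widehat\theta$ is inactive. By (7) and Lemmas A2 and A3, uniformly in $I$,

$$\sqrt n(\widehat c_I-c_I)=\Gamma_I^{-1}\mathbb G_n(F_I^b-F_I^Ac_I)+o_P(1).$$

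Write

$$F_I^b-F_I^Ac_I=\langle\Phi_IA\rangle_I\,\phi_{t_I}+D_I,\qquad D_I:=\big\langle\Phi_I\{A(t)(\phi_t-\phi_{t_I})+\phi_t^A(\theta_0-\Phi_I'c_I)\}\big\rangle_I.\tag{8}$$

Lemma A1 implies that $A$ is continuous and that $t\mapsto\phi_t$ is uniformly continuous in $L_2(P)$. Thus the entries of $D_I$ lie in $C\mathcal C$, and their norms tend to zero uniformly in $I$. By Lemma A2, $\max_I|\mathbb G_nD_I|=o_P(1)$.

Let $\mathbf e:=(1,0,\dots,0)'\otimes\mathrm{Id}_k$. Then $\Phi_I(t)'\mathbf e=\mathrm{Id}_k$, so $\langle\Phi_IA\rangle_I=\Gamma_I\mathbf e$. Writing $\tau_n$ for the center of the cube containing $\tau$, we obtain

$$\sqrt n(\widehat\theta(\tau)-\theta_0(\tau))=\mathbb G_n\phi_{\tau_n}+o_P(1)\quad\text{uniformly in }\tau.$$

The finite-dimensional distributions converge by the central limit theorem and $L_2(P)$ continuity. Applying Lemma A2 to the differences $\phi_{t_I}-\phi_{t_{\bar I}}$ gives

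$$\lim_{y\downarrow0}\ \limsup_n\ E\sup_{|\tau-\bar\tau|\le y}|\mathbb G_n(\phi_{\tau_n}-\phi_{\bar\tau_n})|=0.$$

These two facts imply weak convergence to a limit with continuous paths (VW, Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8). ■

**Proof of Theorem 3.3:** By Lemmas A2 and A3, $\max_I|\sqrt n\,U_n[(u_1+u_2)H_I^A]|=O_P(1)$. We may therefore replace $\widehat c_I$ by $c_I$ in $Z_n^*$. The same lemmas and (8) then give

$$Z_n^*(\tau)=\mathbb G_n(u\phi_{\tau_n})+o_P(1),$$

uniformly in $\tau$, under the joint law of the data and the multipliers.

Let $\tau^y$ be a nearest point to $\tau$ in a fixed finite $y$-net of $\mathcal T$. By Lemma A2,

$$\lim_{y\downarrow0}\ \limsup_n\ E\sup_\tau|\mathbb G_n(u\phi_{\tau_n})-\mathbb G_n(u\phi_{\tau^y})|=0.$$

For fixed $y$, the process $\tau\mapsto\mathbb G_n(u\phi_{\tau^y})$ is finite-dimensional. By the Lindeberg theorem and the strong law, its conditional distribution converges almost surely to that of $\tau\mapsto\mathbb L(\tau^y)$. Also $\sup_\tau|\mathbb L(\tau^y)-\mathbb L(\tau)|\to0$ almost surely as $y\downarrow0$. The triangle inequality for the bounded Lipschitz distance and Markov's inequality complete the proof. ■

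**Proof of Corollary 3.1:** The distance in (i) is at most $\sup|\widehat\theta-\theta_0|+Cd_H(\widehat{\mathcal T}_0,\mathcal T_0)$.

For (ii), the sup-norm of a nonzero centered Gaussian process with continuous paths has a continuous distribution. Theorems 3.2 and 3.3 then give

$$\Pr\big(\sqrt n\sup|\widehat\theta-\theta_0|\le\widehat q_{1-\alpha}\big)\to1-\alpha.$$

This event and $\mathcal T_0\subset\widehat{\mathcal T}_0$ together imply coverage. ■

**A family of distributions.** Both lower bounds use the following construction. Fix a density $f_0\le1$ for $(S,Z)$ and a function $G(s,z)$ with $|G|\le1/2$. Under $P_G$, let the first regressor and $Y$ take the values $(x,y)\in\{-1,1\}^2$ with conditional probabilities

$$\tfrac14\{1+(x-y)G(S,Z)\}.$$

Any other regressors are independent symmetric signs. The first regressor, $Y$ and their product have conditional means $G$, $-G$ and $0$. By (3) and (4),

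$$A=\mathrm{diag}(A_0-Q,A_0,\dots,A_0),\qquad \theta_0=\Big(\frac{Q}{A_0-Q},0,\dots,0\Big)',\tag{9}$$

where

$$A_0(\tau):=(2\pi)^{-d}\int|\hat f_0(\xi,-\tau'\xi)|^2d\xi,\qquad Q(\tau):=(2\pi)^{-d}\int|\widehat{f_0G}(\xi,-\tau'\xi)|^2d\xi.$$

In both designs below, $A_0$ is infinitely differentiable and positive. We choose $a_*$ so that $A_0\ge2a_*$ on $\mathcal T$ in both. Since the Hölder space is a Banach algebra, $P_G\in\mathcal P$ whenever $\|Q\|_\kappa$ is below a fixed positive constant. For $G=0$ we have $\Theta_0=\{0\}$.

Now let $G$ be random, let $G^\dagger$ be an independent copy, and put $\mathcal E:=\{\sup|G|\le1/2\}$. Let $\bar P_n$ be the mixture of the laws $P_G^n$ given $\mathcal E$. The likelihood ratios of one observation have $P_0$-inner product $1+2\int GG^\dagger f_0$. Therefore

$$1+\chi^2(\bar P_n,P_0^n)\le\Pr(\mathcal E)^{-2}\,E\exp\Big(2n\int GG^\dagger f_0\Big).\tag{10}$$

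If the right side tends to one, the total variation distance between $\bar P_n$ and $P_0^n$ tends to zero.

Finally, fix an even Schwartz probability density $\omega$ on $\mathbb R^d$ with $\hat\omega$ supported in $(-1/2,1/2)^d$. The normalized square of a suitable real, even, band-limited function has these properties. Fourier inversion gives $\omega\le1$.

**Proof of Theorem 4.1:** Take $f_0(s,z):=\omega(s)1\{z\in[0,1]^p\}$ and $\Psi:=|\hat1_{[0,1]^p}|^2$. All derivatives of $\Psi$ are bounded, and $\Psi(0)=1$. Hence $A_0(\tau)=(2\pi)^{-d}\int\hat\omega(\xi)^2\Psi(\tau'\xi)\,d\xi$ is smooth and positive.

For the $n^{-1/2}$ term, use instead the conditional probabilities $(1+xy/\sqrt n)/4$. They give $\theta_0\equiv(n^{-1/2},0,\dots,0)'$. The chi-squared divergence of the sample from $P_0^n$ is at most $e-1$, so the total variation distance is below $2/3$. The two-point argument gives the bound $cn^{-1/2}$.

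*Step 1: The prior.* In this proof put

$$N:=\lceil\underline r_n^{-1/\kappa}\rceil,\qquad\delta:=1/N,\qquad D:=\gamma\delta^\kappa,$$

where $\gamma\in(0,1]$ is a small constant. Until $\gamma$ is fixed, $c$ and $C$ do not depend on it. Choose a set $\mathcal M$ of powers of two as follows:

- If $p>d$, let $\mathcal M:=\{1\}$.
- If $p=d$, let $\mathcal M$ contain all $m=2^j\ge1$ with $m^p\le\underline r_n^{-1/2}$.
- If $p<d$, let $\mathcal M$ contain only the largest $m=2^j$ with $m^p\le1/(\underline r_n\log n)$.

Let $J:=|\mathcal M|$. In every case,

$$m^{p-d}\le1\quad\text{and}\quad Dm^p\le\gamma/\log n\qquad(m\in\mathcal M).\tag{11}$$

Define the disjoint frequency sets $\Lambda_m:=\{mN+1,\dots,2mN\}^d$ and the amplitudes $a_m:=(Dm^{2p-d}\delta^d/J)^{1/2}$.

For each $\lambda\in\Lambda_m$, draw a symmetric sign $\sigma_\lambda$. Also draw a cube $C_\lambda$ uniformly from the partition of $[0,1]^p$ into $m^p$ cubes of side $1/m$. Draw $\tau^*$ uniformly from $\lfloor\delta^{-1/2}\rfloor$ points of $\mathcal T$ that differ only in their $(1,1)$ entry and are spaced by $\sqrt\delta$. All draws are independent. Set

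$$G(s,z):=\sum_{m\in\mathcal M}\sum_{\lambda\in\Lambda_m}\sigma_\lambda a_m\,1\{z\in C_\lambda\}\cos\big(\lambda'(s-\tau^*z)\big).$$

*Step 2: The curve is smooth.* The Fourier transform of $f_0G$ is

$$\frac12\sum_{m,\lambda}\sigma_\lambda a_m\sum_\pm\hat\omega(\xi\mp\lambda)\,\hat1_{C_\lambda}(\zeta\pm\tau^{*\prime}\lambda).$$

The summands have disjoint supports in $\xi$, and $|\hat1_{C_\lambda}(\zeta)|^2=m^{-2p}\Psi(\zeta/m)$. Thus the signs and cubes disappear from $Q$:

$$Q(\tau)=\frac1{2(2\pi)^d}\sum_{m,\lambda}a_m^2m^{-2p}\int\hat\omega(\eta)^2\,\Psi\Big(\frac{(\tau-\tau^*)'\lambda+\tau'\eta}{m}\Big)d\eta.$$

The weights $a_m^2m^{-2p}$ sum to $D$, and $|\lambda|/m\le C/\delta$. Hence the derivatives of $Q$ of order $j\le\ell+1$ are bounded by $CD\delta^{-j}$. Interpolation gives

$$\|Q\|_\kappa\le CD\delta^{-\kappa}=C\gamma.$$

So $P_G\in\mathcal P$ on $\mathcal E$ if $\gamma$ is small. Integrating only over $\eta$ near zero gives $Q(\tau^*)\ge cD$. By (9), $|\theta_0(\tau^*)|\ge cD$.

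*Step 3: The perturbation is bounded.* Write $G(s,z)=T_z(s-\tau^*z)$, where $T_z$ is a trigonometric polynomial. For fixed $(y,z)$, the variable $T_z(y)$ is a sum of independent centered terms. By (11), each term is bounded by $\delta^{d/2}$, and the total variance is at most

$$\sum_{m,\lambda}a_m^2m^{-p}=\frac DJ\sum_mm^p\le\frac\gamma{\log n}.$$

Bernstein's inequality gives $\Pr(|T_z(y)|>1/4)\le2n^{-1/(64\gamma)}$ for large $n$.

The polynomial $T_z$ depends on $z$ only through the finest dyadic cube that contains $z$. It is $2\pi$-periodic in each coordinate and has Lipschitz constant at most $n^C$. A union bound over a grid of at most $n^C$ points $(y,z)$ shows that $\Pr(\mathcal E)\to1$ if $\gamma$ is small.

*Step 4: The mixture is undetectable.* Put $x_m:=na_m^2m^{-p}$ and

$$\Xi:=\sum_{m,\lambda}m^{-p}x_m^2=n^2D^2\delta^dJ^{-2}\sum_mm^{p-d}.$$

The factor $J^{-2}\sum_mm^{p-d}$ equals one if $p>d$. It is of order $1/\log n$ if $p=d$, and of order $(\underline r_n\log n)^{d/p-1}$ if $p<d$. The definition of $\underline r_n$ therefore gives $\Xi\le C\gamma^2\log n$ in each case. By (11), $x_m^2\le\Xi\delta^d\to0$.

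Since $\hat\omega$ vanishes at all nonzero integer points,

$$2n\int GG^\dagger f_0=\sum_{m,\lambda}\sigma_\lambda\sigma_\lambda^\dagger\,1\{C_\lambda=C_\lambda^\dagger\}\,x_mv_\lambda,\qquad v_\lambda:=m^p\int_{C_\lambda}\cos\big(\lambda'(\tau^*-\tau^{*\dagger})z\big)\,dz.$$

Always $|v_\lambda|\le1$. If $\tau^*\ne\tau^{*\dagger}$, integration in $z_1$ gives

$$|v_\lambda|\le\frac{2m}{\lambda_1\sqrt\delta}\le2\sqrt\delta.$$

Now average over the signs and cubes. Use $\Pr(C_\lambda=C_\lambda^\dagger)=m^{-p}$ and $\cosh x\le1+x^2$ for $|x|\le1$. This gives

$$E\exp\Big(2n\int GG^\dagger f_0\Big)\le\frac{e^{\Xi}}{\lfloor\delta^{-1/2}\rfloor}+e^{4\delta\Xi}.$$

For small $\gamma$, the right side tends to one. Fix such a $\gamma$. By (10), the total variation distance between $\bar P_n$ and $P_0^n$ tends to zero.

*Step 5: Conclusion.* Under $P_0$ the identified set is $\{0\}$. Under each component of $\bar P_n$, it contains a point of norm at least $c\,\underline r_n$. Consider the test that rejects $P_0$ when $\sup_{\theta\in\widetilde\Theta}|\theta|\ge c\,\underline r_n/2$. Its two error probabilities sum to at least $1-o(1)$, and either error implies $d_H(\widetilde\Theta,\Theta_0)\ge c\,\underline r_n/2$. This proves (i).

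For (ii), the event $\{\sup_{\theta\in CS_n}|\theta|\ge c\,\underline r_n\}$ has probability at least $1-\alpha-o(1)$ under $\bar P_n$. The same is therefore true under $P_0^n$. ■

**Proof of Theorem 4.2:** We build a smooth curve from many oscillating components. Only the highest-frequency component is visible at $\tau^*$, and it is too fine to detect.

Let $V:=S-\tau^*Z$ have the Cauchy density $f_C(v):=1/\{\pi(1+v^2)\}$. Let $Z$ be independent of $V$ and uniform on $[0,1]^p$. We work in the coordinates $(v,z)$ and write $t:=(\tau-\tau^*)'\in[-1,1]^p$. Then $A_0=(2\pi)^{-1}\int e^{-2|\xi|}\Psi(\xi t)\,d\xi$ is smooth and positive.

*Step 1: The prior.* By Daubechies (1988), there are real, compactly supported $C^4$ functions $\varphi_0,\varphi_1$ on $\mathbb R$ with integrals one and zero such that

$$|\hat\varphi_0(x)|^2+|\hat\varphi_1(x)|^2=|\hat\varphi_0(x/2)|^2.$$

They are a scaling function and its wavelet. Their tensor products give functions $\chi_0,\dots,\chi_{2^p-1}$ on $\mathbb R^p$ with

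$$\int\chi_l=1\{l=0\},\qquad \sum_{l\ge1}|\hat\chi_l(t)|^2=|\hat\chi_0(t/2)|^2-|\hat\chi_0(t)|^2.\tag{12}$$

Translations and a common integral-preserving dilation leave (12) unchanged. We may thus assume that all $\chi_l$ are supported in $[0,1]^p$ and that $|\hat\chi_0|\ge1/2$ on $[-1,1]^p$.

Let $J:=\lceil3\log_2n\rceil$ and $N:=2^{J+p+1}$. With independent symmetric signs $\sigma_\lambda$, define

$$w_{jl}(v):=\omega(v)\cos\big((2^{j+p}+l)v\big),\qquad 1\le j\le J,\ \ 1\le l<2^p,$$

$$w_{J0}(v):=\omega(v)T(v),\qquad T(v):=N^{-1/2}\sum_{\lambda=N+1}^{2N}\sigma_\lambda\cos(\lambda v).$$

These functions have disjoint Fourier supports, and each has squared $L_2$ norm $\frac12\int\omega^2$. The Fourier support of $w_{jl}$ lies in $\{2^j\le|\xi|\le2^{j+p+3}\}$.

For each of these indices, let $g_{jl}(v,z)$ be the real function whose Fourier transform in $v$ is

$$\hat w_{jl}(\xi)\,(2^{-j}|\xi|)^p\,\chi_l(2^{-j}|\xi|z).$$

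It vanishes for $z\notin[0,1]^p$. Put $a:=\gamma/\log n$ and $G:=a\sum_{j,l}g_{jl}/f_C$, where $\gamma$ is a small constant.

*Step 2: The curve is smooth.* We have $|\hat g_{jl}(\xi,-\xi t)|=|\hat w_{jl}(\xi)||\hat\chi_l(2^jt)|$. The supports are disjoint, so (12) makes $Q$ a telescoping sum:

$$Q=\frac{a^2}2\Big(\int\omega^2\Big)\Big\{\sum_{j=1}^J\sum_{l\ge1}|\hat\chi_l(2^jt)|^2+|\hat\chi_0(2^Jt)|^2\Big\}=\frac{a^2}2\Big(\int\omega^2\Big)|\hat\chi_0(t)|^2.$$

Hence $\|Q\|_\kappa\le Ca^2\to0$, and $Q\ge ca^2$ throughout $\mathcal T$. On $\mathcal E$ we therefore have $P_G\in\mathcal P$. By (9), every point of $\Theta_0(P_G)$ has norm at least $ca^2$.

*Step 3: The perturbation is bounded.* Let $\beta$ be smooth, even, compactly supported, zero near the origin, and equal to one on $1\le|x|\le2^{p+3}$. The functions $x\mapsto\beta(x)|x|^p\chi_l(|x|z)$ are bounded in $C^4$ uniformly in $z\in[0,1]^p$. Their inverse Fourier transforms $k_{lz}$ thus satisfy $|k_{lz}(y)|\le C(1+|y|)^{-4}$. Moreover,

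$$g_{jl}(v,z)=\int k_{lz}(y)\,w_{jl}(v-2^{-j}y)\,dy.$$

Since $f_C(v-2^{-j}y)\le2(1+y^2)f_C(v)$, we obtain $|g_{jl}|/f_C\le C\sup|w_{jl}/f_C|$. The ratio $\omega/f_C$ is bounded, so

$$\sup|G|\le Ca\,(J+\sup|T|).$$

Hoeffding's inequality and a grid of at most $n^C$ points in $[0,2\pi]$ give $\sup|T|\le\log n$ with probability tending to one. Hence $\Pr(\mathcal E)\to1$ for small $\gamma$.

*Step 4: The data at $\tau^*$ are uninformative.* By (12), $\int g_{jl}(v,z)\,dz=w_{jl}(v)1\{l=0\}$. The conditional law of $(X,Y)$ given $V$ therefore has the same form as before, with $G$ replaced by $\bar G:=aw_{J0}/f_C$. Thus (10) applies to the sample of $(Y,X,V)$ with $\bar G$ in place of $G$.

The function $\omega^2/f_C=\pi(1+v^2)\omega^2$ has Fourier support in $(-1,1)$. Consequently,

$$2n\int\bar G\bar G^\dagger f_C=\frac{na^2}{N}\Big(\int\frac{\omega^2}{f_C}\Big)\sum_{\lambda=N+1}^{2N}\sigma_\lambda\sigma_\lambda^\dagger.$$

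The exponential of this quantity has expectation at most $\exp(Cn^2/N)$, which tends to one. So the laws of the sample of $(Y,X,V)$ under $P_0^n$ and $\bar P_n$ have total variation distance tending to zero.

The test that rejects $P_0$ when $|\widetilde\theta_n|\ge ca^2/2$ thus has error probabilities summing to at least $1-o(1)$. Either error places $\widetilde\theta_n$ at distance at least $ca^2/2$ from the identified set. Since $a=\gamma/\log n$, the theorem follows. ■
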